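# THE PRICE OF SEPARABLE REFORMULATION IN CONVEX MINLP RELAXATIONS OF QUADRATIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SC-MINLP method of D'Ambrosio, Lee and Wächter starts from a model whose non-convexity lies in univariate terms, and relaxes it by placing breakpoints. The choice of model is left to the user. We ask whether some choice always yields, up to a constant factor, as few convex pieces as the best convex MINLP relaxation of the same accuracy. Accuracy $\varepsilon$ means that no point of the relaxation violates a constraint by more than $\varepsilon$. A model may use any auxiliary variables and any nested elementary substitutions, but it may not depend on $\varepsilon$.

The answer is negative. For three quadratic equations saying that a planar triangle is congruent to a triangle in space, the best relaxation has $\Theta(\varepsilon^{-2})$ pieces, while the best model needs $\Theta(\varepsilon^{-5/2})$. For larger systems of this kind, the exponent of the loss can grow linearly with the number of variables. For every even $n\ge 6$, we also construct finitely many quadratic forms in $n$ variables whose joint epigraph over a box has a MILP relaxation with $O(\varepsilon^{-1})$ pieces, while every model needs $\Omega(\varepsilon^{-n/4})$. The lower bounds cover all subdivisions of a model into boxes, including those made by spatial branching.

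**Key words.** mixed-integer nonlinear programming, separable reformulation, spatial branch-and-bound, lower bounds

**AMS subject classifications.** 90C11, 90C20, 90C26

## 1. Introduction.

A standard way to attack a non-convex Mixed-Integer NonLinear Program (MINLP) is to introduce auxiliary variables once, and then to subdivide the ranges of the variables until convex relaxations become accurate. Spatial branch-and-bound works this way (see, for example, [4]). So does the SC-MINLP method of D'Ambrosio, Lee and Wächter [7]. Its input is a model in which each constraint function is convex apart from a sum of univariate terms. Replacing the concave parts of these terms by secants gives a convex MINLP $\mathcal Q$, which is refined by adding breakpoints. Finding the substitutions that produce such a model is the modeler's task.

Later work has strengthened the continuous relaxation of $\mathcal Q$ [16] and compared particular substitutions. For a single product and a small tolerance, the usual univariate reformulations compare favorably with bivariate triangulations [1]. For quadratic systems in $n$ variables, separable reformulation gives compact relaxations with $O(n\log(1/\varepsilon))$ binary variables [8, 3], and $\frac n2\log_2(1/\varepsilon)+O(1)$ binary variables suffice [2]. The usual tool for lower bounds is the midpoint argument of [13]. It applies to all convex MINLPs alike, so by itself it cannot detect a cost of separability.

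We ask whether there is such a cost for a modeler who chooses the best possible substitutions and the best possible breakpoints. We count convex pieces, that is, feasible assignments of the integer variables. Our results are summarized below. The last column holds for every fixed model that is regular in the sense of §2.1.

| system | some convex MINLP | $\mathcal Q$, for every fixed regular model |
|---|---|---|
| congruent triangles | $O(\varepsilon^{-2})$, optimal | $\Omega(\varepsilon^{-5/2})$, attained |
| congruent $k$-tuples in $\mathbb R^k$ and $\mathbb R^{3k}$ | $O(\varepsilon^{-\sigma})$, $\sigma=\frac{k(3k-1)}2$ | $\Omega(\varepsilon^{-\sigma-k(k-1)/8})$ |
| inequalities of Theorem 3.5 | $O(\varepsilon^{-1})$ | $\Omega(\varepsilon^{-n/4})$ |

In the first and third rows, the better relaxation is a mixed-integer linear program (MILP) of size polylogarithmic in $1/\varepsilon$. We know of no earlier separation that holds for all reformulations at once.

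The lower-bounding framework is developed in §2, and it is applied to the three systems in §3. Throughout, $\varepsilon\to0$, and implied constants may depend on the system and the model.

## 2. The lower-bounding framework.

We consider sets
$$S:=\{x\in X: q_i(x)\le0\ \ \forall i\},\qquad S_\varepsilon:=\{x\in X: q_i(x)\le\varepsilon\ \ \forall i\},$$
where $X$ is a box and the finitely many $q_i$ are quadratic polynomials. An equation counts as two inequalities. We write $H_i(\cdot,\cdot)$ for the symmetric bilinear form of the quadratic part of $q_i$.

The argument has three ingredients:

- A model supplies finitely many local coordinate systems on the surface where the constraints are active.
- If $N$ boxes cover the model, then one of them contains a coordinate box of volume $\Omega(1/N)$ in one of these systems.
- The forms $H_i$ limit the sides of that coordinate box.

**2.1. Models and their relaxations.** An *$\varepsilon$-relaxation with $N$ pieces* is a family of $N$ convex sets whose union contains $S$ and lies in $S_\varepsilon$. A convex MINLP gives one piece for each feasible assignment of its integer variables. If these variables are binary, there are at least $\log_2N$ of them.

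A *model* of $S$ is a set $\mathcal P\subset\mathbb R^s$, in variables $(x,y)$, whose projection on $x$ is $S$. It is *separable* if it is described as in [7], by bounds, integrality conditions, and constraints that are convex apart from univariate terms in bounded variables. It is *regular* if every smooth semialgebraic manifold contained in $S$ has a nonempty open subset on which there is a $C^2$ map $t(x)=(x,y(x))$ with values in $\mathcal P$.

Every model written with finitely many sums, products, quotients, powers, exponentials, logarithms, absolute values, and sines and cosines of bounded arguments is regular, with or without integer variables. Indeed, fixing the integer variables gives countably many sets, each definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [10]. A definable subset of the manifold with empty interior is nowhere dense. So, by Baire's theorem, the projection of one of these sets contains an open subset of the manifold. There $y(x)$ can be chosen definably, and a definable map is $C^2$ on a dense open set [9, Chapters 6 and 7].

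A *box relaxation* of $\mathcal P$ consists of closed axis-parallel boxes $\Pi_1,\dots,\Pi_N$ that cover $\mathcal P$, together with convex sets $\Gamma_j\supseteq\mathcal P\cap\Pi_j$. The boxes may be unbounded or degenerate. The relaxation is *$\varepsilon$-accurate* if every $\Gamma_j$ projects into $S_\varepsilon$.

For any breakpoints, $\mathcal Q$ is a box relaxation. A box is specified by the values of the original integer variables and by one interval between consecutive breakpoints for each term. The set $\Gamma_j$ is the corresponding slice of $\mathcal Q$, and empty slices are discarded. The leaves of a spatial branching tree that covers $\mathcal P$ also form a box relaxation, whatever convexification is used at the nodes.

EXAMPLE 1. *Let $a_1,a_2\in\mathbb R^2$ and $b_1,b_2\in\mathbb R^3$ have all coordinates in $[-\frac14,\frac14]$, and require*
$$a_i\cdot a_j=b_i\cdot b_j\qquad(1\le i\le j\le2).$$
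*This says that the triangles $0a_1a_2$ and $0b_1b_2$ are congruent. Equating the squared side lengths already gives a separable model.*

**2.2. The box lemma.** We make the following assumptions.

A1. $\mathcal P$ is a regular model of $S$ that does not depend on $\varepsilon$.

A2. $\mathcal M\subset S$ is a smooth semialgebraic manifold of dimension $n$ on which every $q_i$ vanishes, and $t=(t_1,\dots,t_s)$ is the map provided by regularity.

A3. $x_0$ is a point of the domain of $t$ near which every subfamily of the differentials $dt_1,\dots,dt_s$ has constant rank.

Ranks are bounded, integer-valued and lower semicontinuous, so the points satisfying A3 are open and dense in the domain of $t$. Because $t$ includes the coordinates $x$, the whole family has rank $n$.

Call $\beta\subset\{1,\dots,s\}$ a *basis* if $|\beta|=n$ and the $dt_l$, $l\in\beta$, are independent at $x_0$. Then $t_\beta:=(t_l)_{l\in\beta}$ is a chart near $x_0$. We denote its inverse by $\psi_\beta$. Its *frame* consists of the tangent vectors $f_l^\beta:=\partial_l\psi_\beta(t_\beta(x_0))$, $l\in\beta$.

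LEMMA 2.1. *Under A1–A3, for every $\eta>0$ there is $c>0$ with the following property. If $N$ closed boxes cover $\mathcal P$, then there are a basis $\beta$ and a box $D=\xi+\prod_{l\in\beta}[-h_l,h_l]$, with $0<h_l\le1$, such that:*

*(i) $t(\psi_\beta(D))$ lies in one of the $N$ boxes;*

*(ii) $\prod_{l\in\beta} h_l\ge c/N$;*

*(iii) $\|\partial_l\psi_\beta-f_l^\beta\|\le\eta$ on $D$, for all $l\in\beta$.*

*Proof.* For each basis, fix a closed cube $D_\beta$ centered at $t_\beta(x_0)$ on which $\psi_\beta$ is defined, the ranks are constant, and the inequality in (iii) holds. The functions $\tau_j:=t_j\circ\psi_\beta$ have bounded first and second derivatives on $D_\beta$. Let $\delta>0$ be small in terms of these cubes and bounds. Choose a compact neighborhood $G$ of $x_0$ in $\mathcal M$ on which every $t_j$ varies by at most $\delta$, and which lies in the image under each $\psi_\beta$ of the concentric half-size cube.

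For one of the $N$ boxes, say $\Pi$, the compact set $\Omega:=G\cap t^{-1}(\Pi)$ has volume at least $\operatorname{vol}(G)/N$. Let $I_j$ be the smallest interval containing $t_j(\Omega)$, and let $w_j\le\delta$ be its length. Then $\prod_jI_j\subset\Pi$.

Scan the indices in nondecreasing order of $w_j$, and keep $j$ when $dt_j$ is independent of the differentials already kept. This produces a basis $\beta$, and
$$\operatorname{vol}(\Omega)\le C\prod_{l\in\beta}w_l. \tag{2.1}$$
By constancy of the ranks, each $dt_j$ is a combination of the $dt_l$ with $l\in\beta$ and $w_l\le w_j$, throughout $\psi_\beta(D_\beta)$. Hence $\tau_j$ depends only on those coordinates.

Choose $2s$ points of $\Omega$ at which the endpoints of $I_1,\dots,I_s$ are attained, and let $\xi$ be the mean of their $\beta$-coordinates. The mean of $t_j$ over these points lies in $I_j$, at distance at least $w_j/(2s)$ from both ends. Expand $\tau_j$ at $\xi$. The linear terms average to zero, and in every coordinate on which $\tau_j$ depends, the points are within $w_j$ of $\xi$. So $\tau_j(\xi)$ differs from that mean by at most $Cw_j^2$, which is at most $w_j/(4s)$ for small $\delta$.

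Set $h_l:=\kappa w_l$, for a small constant $\kappa>0$. Then $D\subset D_\beta$, and on $D$ we have $|\tau_j-\tau_j(\xi)|\le C\kappa w_j\le w_j/(4s)$. Thus $\tau_j(D)\subset I_j$ for all $j$, which gives (i). Property (ii) follows from (2.1). □

**2.3. The lower bounds.** Suppose that $t(x)$ and $t(x')$ lie in the same box of an $\varepsilon$-accurate box relaxation. As in [13], we test the midpoint. Because $q_i(x)=q_i(x')=0$,
$$-\tfrac14H_i(x-x',x-x')=q_i\big(\tfrac{x+x'}2\big)\le\varepsilon. \tag{2.2}$$

THEOREM 2.2. *Assume A1–A3, and let all constraints be equations. Suppose that, for every basis $\beta$ and all $I\subset I'\subset\beta$,*
$$H_i(f_j^\beta,f_l^\beta)=0\ \ \forall i,\ \forall j\in I,\ \forall l\in I'\quad\Longrightarrow\quad |I|+|I'|\le2n-\nu, \tag{2.3}$$
*where $\nu$ is a nonnegative integer. Then every $\varepsilon$-accurate box relaxation of $\mathcal P$ has $\Omega(\varepsilon^{-\nu/2})$ pieces.*

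*Proof.* If the premise of (2.3) holds for an arbitrary pair $(I,I')$, then by symmetry it holds for $(I\cap I',I\cup I')$. So (2.3) is true without the condition $I\subset I'$.

Form the bipartite graph on two copies of $\beta$ in which $jl$ is an edge when some $H_i(f_j^\beta,f_l^\beta)$ is nonzero. Its independent sets have at most $2n-\nu$ vertices. By König's theorem, it has a matching with $\nu$ edges. Fix such a matching for every basis.

Apply Lemma 2.1, and let $v_l:=\psi_\beta(\xi+h_le_l)-\psi_\beta(\xi)$. Then $\|v_l/h_l-f_l^\beta\|\le\eta$. If $\eta$ was chosen small enough, there is a constant $\gamma>0$ such that each matching edge $jl$ has $|H_i(v_j,v_l)|\ge\gamma h_jh_l$ for some $i$.

On the other hand, (2.2) holds with both signs for $v_j$, $v_l$ and $v_j-v_l$. Polarization gives $|H_i(v_j,v_l)|\le6\varepsilon$. Multiplying over the matching, and using $h_l\le1$ for the unmatched vertices, we obtain
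$$(c/N)^2\le\prod_lh_l^2\le(6\varepsilon/\gamma)^\nu.\qquad□$$

THEOREM 2.3. *Assume A1–A3, and let $0\le d\le n$. Suppose that the tangent space of $\mathcal M$ at $x_0$ has no subspace of dimension $d+1$ on which all $H_i$ are positive semidefinite. Then every $\varepsilon$-accurate box relaxation of $\mathcal P$ has $\Omega(\varepsilon^{-(n-d)/2})$ pieces.*

*Proof.* For each basis $\beta$ and each $I\subset\beta$ with $|I|=d+1$, fix $\theta\in[-1,1]^I$ and $i$ such that $H_i$ is negative at $\sum_{l\in I}\theta_lf_l^\beta$.

Apply Lemma 2.1 with $\eta$ small, and let $h:=\min_{l\in I}h_l$. The chord $v:=\psi_\beta(\xi+h\theta)-\psi_\beta(\xi)$ has $H_i(v,v)\le-\gamma h^2$, for a constant $\gamma>0$. By (2.2), $h=O(\sqrt\varepsilon)$. This holds for every $I$, so all but at most $d$ of the $h_l$ are $O(\sqrt\varepsilon)$. The bound now follows from Lemma 2.1(ii). □

## 3. Separation results.

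**3.1. Congruent Configurations problem.** Let $k\ge2$ and $p\ge1$. The variables are matrices $A\in\mathbb R^{k\times k}$ and $B\in\mathbb R^{k\times(k+p)}$ with entries in $[-\frac14,\frac14]$, and the system is
$$BB^T-AA^T=0. \tag{3.1}$$
It holds exactly when $B=AO$ for some matrix $O$ with orthonormal rows. We define
$$u:=\frac{k(k-1)}2,\qquad \sigma:=u+\frac{kp}2,\qquad\lambda:=\Big\lceil\frac{pu}{p+2k}\Big\rceil\ge1.$$

We need two facts from linear algebra. The first is Flanders' theorem [12]: a linear space of real $k\times k$ matrices, all of rank at most $\rho$, has dimension at most $k\rho$. The second follows by a standard uncrossing argument.

LEMMA 3.1. *For every space $U$ of skew-symmetric $k\times k$ matrices, the space*
$$U^\circ:=\{M\in\mathbb R^{k\times k}:MK^T+KM^T=0\ \ \forall K\in U\}$$
*has dimension at most $k^2-2\dim U$.*

*Proof.* Let $\phi(U):=\dim U^\circ+2\dim U$. We have $(U_1+U_2)^\circ=U_1^\circ\cap U_2^\circ$ and $(U_1\cap U_2)^\circ\supseteq U_1^\circ+U_2^\circ$, so
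$$\phi(U_1+U_2)+\phi(U_1\cap U_2)\ge\phi(U_1)+\phi(U_2).$$
Thus the maximizers of $\phi$ are closed under sums, and there is a unique largest one.

For invertible $g$, we have $(gUg^T)^\circ=gU^\circ g^{-1}$. So the largest maximizer is invariant under all maps $K\mapsto gKg^T$. This action on the skew-symmetric matrices is irreducible, so the largest maximizer is $\{0\}$ or the whole space. In the first case, the maximum is $k^2$.

In the second case, let $M\in U^\circ$. For independent vectors $a,b$, the matrix $M(ab^T-ba^T)$ is skew-symmetric with rows in the span of $a^T,b^T$. It is therefore a multiple of $ab^T-ba^T$, so $a$ and $b$ are eigenvectors of $M$ with the same eigenvalue. Hence $M$ is scalar, and $\phi(U)=1+2u\le k^2$. □

THEOREM 3.2. *System (3.1) has $\varepsilon$-relaxations with $O(\varepsilon^{-\sigma})$ pieces. For every fixed regular model of (3.1), every $\varepsilon$-accurate box relaxation has $\Omega(\varepsilon^{-\sigma-\lambda/2})$ pieces.*

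*Proof. The upper bound.* The Grassmannian of $k$-planes in $\mathbb R^{k+p}$ has dimension $kp$. A net in it gives $O(\varepsilon^{-kp/2})$ orthogonal matrices $R$ such that, for every $O$, one of them has $OR=[T\ \ Y]$ with $T$ square and $\|Y\|\le\sqrt\varepsilon$.

Because $TT^T=I-YY^T$, the matrix $T$ is within $\varepsilon$ of an orthogonal matrix. It is then within $2\varepsilon$ of a member $T_0$ of a fixed net of $O(\varepsilon^{-u})$ orthogonal matrices. For each pair $(R,T_0)$, take the convex set of all $(A,B)\in X$ such that
$$BR=[B'\ \ B''],\qquad\|B'-AT_0\|\le C\varepsilon,\qquad\|B''\|\le C\sqrt\varepsilon. \tag{3.2}$$
For a suitable constant $C$, these sets cover $S$. On each of them, $BB^T-AA^T=B'B'^T-AA^T+B''B''^T=O(\varepsilon)$. It remains to rescale $\varepsilon$.

*The tangent space.* Let $\mathcal M$ consist of the points $(A,AO)$, where $A$ is invertible with rows of norm less than $\frac14$. Its dimension is $n=k^2+u+kp$. Complete the rows of $O$ to an orthonormal basis by the rows of $O_\perp$. We describe a tangent vector by
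$$K:=\dot OO^T,\qquad Y:=\dot OO_\perp^T,\qquad M:=A^{-1}\dot A+K/2.$$
Here $K$ is skew-symmetric, and $M\in\mathbb R^{k\times k}$ and $Y\in\mathbb R^{k\times p}$ are arbitrary. From $\dot B=(\dot A+AK)O+AYO_\perp$, we get
$$\dot B\dot B^T-\dot A\dot A^T=A\,(MK^T+KM^T+YY^T)\,A^T. \tag{3.3}$$
So on the tangent space, the forms $H_i$ have the same span as the entries of $MK^T+KM^T+YY^T$. The subspaces $W:=\{K=0\}$ and $Z:=\{K=0,\ Y=0\}$ are orthogonal for all of these forms.

Choose $x_0$ as in A3. Moving it slightly, we may also assume that $K$ has locally constant rank on the span of each subset of the coordinate vector fields of each basis. Let $E\subset E'$ be the spans of two sets of frame vectors satisfying the premise of (2.3). We define
$$\delta:=2k^2+kp-\dim E-\dim E'.$$
Because $2n-(2k^2+kp)=2\sigma$, Theorem 2.2 reduces our task to proving $\delta\ge\lambda$.

*Two algebraic bounds.* Let $U:=K(E')$, $r:=\dim U$ and $V:=Y(E'\cap W)$. A vector of $E\cap W$ is orthogonal to itself, so it has $Y=0$. It is also orthogonal to $E'$, so it has $M\in U^\circ$. By Lemma 3.1,
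$$E\cap W=E\cap Z,\qquad\dim(E\cap Z)\le k^2-2r. \tag{3.4}$$
As $K(E)\subset U$, it follows that $\dim E\le k^2-r$. Also $\dim E'\le r+k^2+\dim V$. Therefore
$$\delta\ge kp-\dim V. \tag{3.5}$$

Next, the trace form $2\operatorname{tr}(MK^T)+\operatorname{tr}(YY^T)$ has a kernel of dimension $k^2-u$. So two subspaces orthogonal for this form have dimensions summing to at most $n+k^2-u=2k^2+kp$. We apply this to $E+Z$ and $E'\cap W$. By (3.4), the first has dimension at least $\dim E+2r$. The second has dimension $\dim E'-r$. Therefore
$$\delta\ge r. \tag{3.6}$$

*The integrability bound.* By Flanders' theorem, the orthogonal complement of $U$ in the skew-symmetric matrices contains a matrix $\Lambda$ of rank at least $(u-r)/k$. Extend $E'$ to nearby points as a span of coordinate vector fields. Because $r$ is locally constant, $\Lambda$ extends to a $C^1$ field of skew-symmetric matrices orthogonal to $K(E')$.

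View $K=dO\,O^T$ as a matrix of one-forms. The one-form $\alpha:=\operatorname{tr}(\Lambda^TK)$ vanishes on the coordinate leaves tangent to $E'$, so $d\alpha$ vanishes on $E'\times E'$. For two vectors of $W$, with components $Y$ and $Y'$, the identity $dK=-dO\wedge dO^T$ gives
$$d\alpha=-\operatorname{tr}\big(\Lambda^T(YY'^T-Y'Y^T)\big)=2\operatorname{tr}(Y'^T\Lambda Y).$$
This alternating form on $\mathbb R^{k\times p}$ has rank $p\cdot\operatorname{rank}\Lambda$, and it vanishes on $V\times V$. So the codimension of $V$ is at least half that rank. By (3.5), $\delta\ge p(u-r)/(2k)$.

Together with (3.6), this gives $\delta(1+2k/p)\ge u$. Since $\delta$ is an integer, $\delta\ge\lambda$. □

For $p=2k$, the system has $4k^2$ variables, and the loss is a factor $\Omega(\varepsilon^{-k(k-1)/8})$.

**3.2. Congruent Triangles problem.** In the smallest case, we determine both exponents exactly.

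EXAMPLE 1, continued. *This is (3.1) with $k=2$ and $p=1$. A piece (3.2) specifies the plane of the spatial triangle to within $\sqrt\varepsilon$, and the rotation inside that plane to within $\varepsilon$. A fixed model cannot have a variable that records only this rotation, because tilting a plane around a closed loop returns it rotated.*

Cells with sides $\sqrt\varepsilon,\sqrt\varepsilon,\varepsilon$ are familiar from the ball-box theorem of sub-Riemannian geometry [14]. The chain of rotations in the next proof is in the spirit of [5, 8], and (3.7) is a disjunctive convex-hull description as in [6].

THEOREM 3.3. *For Example 1, the following hold.*

*(a) The least number of pieces of an $\varepsilon$-relaxation is $\Theta(\varepsilon^{-2})$. This order is attained by a MILP with real coefficients and $O(\log(1/\varepsilon))$ variables and constraints.*

*(b) For every fixed regular model, every $\varepsilon$-accurate box relaxation has $\Omega(\varepsilon^{-5/2})$ pieces. There is a semialgebraic separable model for which $\mathcal Q$, with suitable breakpoints, attains this order.*

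*Proof. The MILP in (a).* Let $R_j(\theta)$ be the rotation by $\theta$ about the $j$-th axis. Take $R=R_3(\varphi)R_2(\theta)R_3(\omega)$, where $\varphi,\theta$ are multiples of $2\pi2^{-L}$ and $\omega$ is a multiple of $2\pi4^{-L}$.

Given $O$, choose $\varphi,\theta$ to carry the oriented normal of its rows to within $O(2^{-L})$ of the third unit vector. The block $T$ is then within $O(4^{-L})$ of a rotation, which $\omega$ cancels to the same accuracy. So the pieces (3.2), with $T_0=I$, maximum norms and $\varepsilon=4^{-L}$, cover $S$.

The three angles have $4L$ binary digits in total. Each digit decides whether a fixed rotation is applied to a bounded matrix. This takes one binary variable and $O(1)$ continuous variables and linear constraints. There are at most $2^{4L}=\varepsilon^{-2}$ pieces.

*The lower bound in (a).* Restrict $A$ to a compact set, with nonempty interior, of invertible matrices with rows of norm at most $\frac14$. Give the pairs $(A,O)$ the product of Lebesgue measure and the rotation-invariant measure. We may assume that the pieces are closed. It suffices to show that the set $\Omega$ of pairs for which $(A,AO)$ lies in a given piece has measure $O(\varepsilon^2)$.

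Let $\mu$ be the supremum of the volumes of the fibers $\{A:(A,O)\in\Omega\}$. We may assume $\mu>0$. Fix $O$ whose fiber has volume at least $\mu/2$. For any $(A',O')\in\Omega$, let $F:=(OO'^T-I)A'^T$. Testing midpoints shows that the entries of $AF+(AF)^T$ are at most $4\varepsilon$ in absolute value, for all $A$ in that fiber.

Suppose that $F\neq0$ and that its first column $F_1$ is the longer one. The bounds on $a_1\cdot F_1$ and $a_2\cdot F_1+a_1\cdot F_2$ confine first $a_1$ and then $a_2$ to strips of width $O(\varepsilon/\|F\|)$. Thus $\mu=O(\varepsilon^2/\|F\|^2)$, and so in all cases $\|OO'^T-I\|\le\rho:=C\varepsilon/\sqrt\mu$.

Write $O'=TO+YO_\perp$. Then $T-I=O(\rho)$ and $Y=O(\sqrt\rho)$. The two entries of $Y$ and the skew part of $T$ are local coordinates near $O$, so these $O'$ have measure $O(\rho^2)$. This estimate is trivial when $\rho$ is not small. By Fubini's theorem, $\Omega$ has measure $O(\mu\rho^2)=O(\varepsilon^2)$.

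*Part (b).* The lower bound is Theorem 3.2, with $\sigma=2$ and $\lambda=1$.

To build the model, for $e\in\mathbb R^2$ and $|c|\le\frac12$, let $[c\,e]$ denote a new variable $z\in\mathbb R^2$ subject to the convex constraints
$$\|e+z\|\le1+c,\qquad\|e-z\|\le1-c. \tag{3.7}$$
They imply $\eta:=1-\|e\|^2\ge0$. With $\zeta:=e\cdot z-c$, squaring gives $\|z\|^2-c^2\le\eta-2|\zeta|$. Since $\|z-ce\|^2=\|z\|^2-c^2-2c\zeta-c^2\eta$, we obtain
$$\|z-ce\|^2+|\zeta|\le\eta. \tag{3.8}$$
In particular, if $\|e\|=1$, then (3.7) holds exactly when $z=ce$.

Let $J$ be the planar rotation by a right angle. The model has vectors $e,e',e''\in[-1,1]^2$, each with a separable constraint of the form $1-e_1^2-e_2^2\le0$. It also has scalars $c_i,d_i,g_i\in[-\frac12,\frac12]$ and, for $i=1,2$, the linear equations
$$a_i=[c_ie']+J[d_ie'],\qquad(g_i,b_{i3})=[c_ie],\qquad(b_{i1},b_{i2})=[g_ie'']+J[d_ie''].$$
Its feasible points satisfy
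$$a_i\cdot a_j=c_ic_j+d_id_j=g_ig_j+b_{i3}b_{j3}+d_id_j=b_i\cdot b_j. \tag{3.9}$$

Conversely, at a point of $S$ there is a linear isometry $\iota:\mathbb R^2\to\mathbb R^3$ with $\iota a_i=b_i$. Its image contains a horizontal unit vector, which we write as $\iota(Je')=(Je'',0)$. Then $\iota e'=(e_1e'',e_2)$ for a unit vector $e$. Writing $a_i=c_ie'+d_iJe'$ and $g_i=c_ie_1$ gives a feasible point of the model.

Use breakpoints with spacing $h$ for the coordinates of $e$, and with spacing $h^2$ for those of $e'$ and $e''$. In $\mathcal Q$, we then have $\eta\le h^2/2$ for $e$, and $\eta\le h^4/2$ for $e'$ and $e''$. By (3.8), the first and last equalities of (3.9) hold up to $O(h^2)$. So does the middle one, because for $z_i=[c_ie]$,
$$z_i\cdot z_j-c_ic_j=(z_i-c_ie)\cdot(z_j-c_je)+c_j\zeta_i+c_i\zeta_j+c_ic_j\eta.$$
A nonempty piece must use grid squares that meet the three thin annuli in which $e,e',e''$ lie. There are $O(h^{-1}h^{-2}h^{-2})$ such choices. We take $h$ of order $\sqrt\varepsilon$. □

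**3.3. Quadratic inequalities.** Let $H_i$ be finitely many symmetric $n\times n$ matrices, and let $\gamma>0$ bound the sum of the absolute values of the entries of each. We consider
$$z^TH_iz\le w_i,\quad |w_i|\le\gamma\quad\forall i,\qquad z\in[0,1]^n. \tag{3.10}$$
Under a definiteness condition, linear substitutions already give a best possible model.

THEOREM 3.4. *Let $d$ be the largest dimension of a subspace on which all $H_i$ are positive semidefinite. For every fixed regular model of (3.10), every $\varepsilon$-accurate box relaxation has $\Omega(\varepsilon^{-(n-d)/2})$ pieces. If all $H_i$ are positive definite on some $d$-dimensional subspace, then $\mathcal Q$ attains this order for a model with $n-d$ univariate non-convex terms.*

*Proof.* For the lower bound, apply Theorem 2.3 to the manifold on which $z\in(0,1)^n$ and $w_i=z^TH_iz$ for all $i$.

For the upper bound, let $y_1,\dots,y_{n-d}$ be linear forms in $z$ whose common kernel is the given subspace. For large $\alpha$, every $z^TH_iz+\alpha\sum_ly_l^2$ is convex. Use the constraints
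$$z^TH_iz+\alpha\sum_l(y_l^2-s_l)\le w_i,\qquad s_l-y_l^2\le0.$$
With breakpoint spacing $h$, the violation is at most $\alpha nh^2/4$, and there are $O(h^{-(n-d)})$ pieces. □

Even the best model can be far worse than a general relaxation. We construct a MILP that uses binary variables for only a fraction of the digits of $z$. Sets with restricted digits, of the kind used here, are known from the study of distance sets [11]. The linear constraints are pairwise marginal constraints, as in [15].

THEOREM 3.5. *For every even $n\ge6$, there are finitely many matrices $H_i$, each with exactly one negative eigenvalue, such that:*

*(a) for every fixed regular model of (3.10), every $\varepsilon$-accurate box relaxation has $\Omega(\varepsilon^{-n/4})$ pieces;*

*(b) system (3.10) has an $\varepsilon$-relaxation given by a MILP with $\log_2(1/\varepsilon)+O(1)$ binary variables and $O(\log^2(1/\varepsilon))$ continuous variables and constraints.*

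*Proof. The matrices.* Write $n=2k$. Let $R$ be a power of two, and set $L:=R/(5\sqrt n)$. We take $R$ so large that $L\ge2$ and $L^k\ge2R^{k-1}$. Let
$$\mathcal A:=\{a\in\mathbb Z^n:0<\|a\|_\infty<R^{k-1}\}.$$
Let $\mathcal V$ be the compact set of vectors $v$ with $\|v\|_\infty\le2$ that have $1,L^{-1},\dots,L^{-k}$ among their coordinates.

Every subspace of dimension $k+1$ meets $\mathcal V$. To see this, take a basis matrix of the subspace, and choose $k+1$ rows whose determinant has the largest absolute value. Prescribe the values $1,\dots,L^{-k}$ in those coordinates. By Cramer's rule, every other coordinate has absolute value at most $\sum_jL^{-j}\le2$.

We claim that $\|a-\theta v\|_\infty\ge1/(2L)$ for all $a\in\mathcal A$, $v\in\mathcal V$ and $\theta\in\mathbb R$. If not, then $\frac38\le|\theta|\le R^{k-1}$. The sequence $|\theta|L^{-j}$, $j=0,\dots,k$, therefore starts above $1/(2L)$ and ends at or below $\frac12$. One of its terms lies in $(1/(2L),\frac12]$. The corresponding coordinate of $\theta v$ is farther than $1/(2L)$ from every integer, a contradiction.

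Let $P$ be the orthogonal projector onto $v^\perp$. The claim gives $\|Pa\|\ge1/(2L)>2\sqrt n/R$, and so $a^TPa>(2/R)\|Pa\|_1$ on the finite set $\mathcal A$. For small $\tau>0$, the matrix $H:=P-\tau I$ therefore satisfies
$$a^THa\ge\frac2R\|Ha\|_1\qquad\forall a\in\mathcal A\cup\{0\}. \tag{3.11}$$
It has exactly one negative eigenvalue, and $v^THv<0$.

By compactness, there are finitely many such matrices $H_i$ such that every point of $\mathcal V$ makes one of the forms negative. Hence $d\le k$ in Theorem 3.4, which proves (a).

*The MILP.* Let $b:=R^k$, fix $m\ge1$, and define
$$\Xi_j:=b^{-j}\{0,\dots,b-1\}^n\quad(1\le j\le m),\qquad\Xi_{m+1}:=b^{-m}\{0,1\}^n.$$
The continuous variables are probability vectors $\pi_j$ on $\Xi_j$ and, for $j<l$, probability vectors $\pi_{jl}$ on $\Xi_j\times\Xi_l$ with marginals $\pi_j$ and $\pi_l$. Expectations involving one or two of the random vectors $\xi_j\in\Xi_j$ are linear in these variables.

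For each $j\le m$, each coordinate of $b^j\xi_j$, and each of its $\log_2R$ lowest bits, we introduce a binary variable. We set it equal to the probability that this bit is one. This forces $b^j\xi_j$ to be almost surely constant modulo $R$. Finally, we impose the bounds in (3.10) and
$$z=\sum_j\mathbb E\,\xi_j,\qquad w_i\ge\Phi_i-\gamma b^{-2m},$$
where
$$\Phi_i:=\sum_j\mathbb E\,\xi_j^TH_i\xi_j+2\sum_{j<l}\mathbb E\,\xi_j^TH_i\xi_l.$$

Let $(\Delta_j,\Delta_l)$ be the difference of two independent samples from $\pi_{jl}$. The law of $\Delta_j$ depends only on $\pi_j$, and
$$\Phi_i-z^TH_iz=\frac12\sum_j\Big[\mathbb E\,\Delta_j^TH_i\Delta_j+2\sum_{l>j}\mathbb E\,\Delta_j^TH_i\Delta_l\Big]. \tag{3.12}$$
The bracket for $j=m+1$ has absolute value at most $\gamma b^{-2m}$.

Every $z\in[0,1]^n$ can be represented with $\xi_1,\dots,\xi_m$ deterministic. The other brackets then vanish, so $\Phi_i-\gamma b^{-2m}\le z^TH_iz$. Hence the MILP is a relaxation of (3.10).

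Now consider any feasible point of the MILP, and let $j\le m$. Almost surely, $\Delta_j=Rb^{-j}a$ with $a\in\mathcal A\cup\{0\}$. The maximum-norm diameters of the sets $\Xi_l$, $l>j$, sum to $b^{-j}$. So the $j$-th bracket is at least
$$R^2b^{-2j}\ \mathbb E\Big[a^TH_ia-\frac2R\|H_ia\|_1\Big],$$
which is nonnegative by (3.11). Therefore $z^TH_iz-w_i\le2\gamma b^{-2m}$.

Take the least $m$ with $2\gamma b^{-2m}\le\varepsilon$. The number of binary variables is $nm\log_2R=\log_2b^{2m}=\log_2(1/\varepsilon)+O(1)$, and the size of the MILP is $O(m^2)$. □

## 4. Conclusions.

We showed that fixing a regular model and then subdividing the ranges of its variables can lose a power of $1/\varepsilon$ in the number of convex pieces, however the model and the breakpoints are chosen. For our equations, the direction that needs the finest resolution is not the differential of any variable. For our inequalities, one convex piece can cover many separated parts of the active surface, while a box cannot exploit this.

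The results concern relaxations that are accurate on the whole feasible set. They do not bound the running time of SC-MINLP for a particular objective, where only part of that set may need refinement. The number of inequalities in Theorem 3.5, and the constants there, may be very large. We do not know whether the ratio of the two exponents, which is unbounded for inequalities, is bounded for equations.
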